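# Linear Regression with Indirect Queries: Label Complexity and Solution-Free Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Balakrishnan, Singh and Dubrawski showed that pairwise comparisons can replace most labels in linear regression with log-concave features, and asked what general indirect queries can achieve. We answer this for every finite family of queries that threshold a fixed linear combination of function values. The feature distribution is known but arbitrary, the regression function is bounded, each label carries fresh noise, and indirect answers are exact. For small $\epsilon$, the minimax number of labels for mean squared error $\epsilon$ in dimension $d$ is $\Theta(\min\{d,R\}/\epsilon)$, with constants depending only on the family. For integer coefficients, $R$ is, up to constants, the largest size of a subset of $\{1,\dots,\lceil\epsilon^{-1/2}\rceil\}$ with no nontrivial solution to the translation-invariant equations of the family. In high dimension, pairwise comparisons therefore need $\Theta(\epsilon^{-3/2})$ labels, and comparisons of differences need $\Theta(\epsilon^{-5/4})$. The label complexity of midpoint queries is given by the extremal function of Roth's theorem. We also show that no finite family of semialgebraic queries reaches the parametric label complexity $O(1/\epsilon)$ uniformly in $d$.**

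***Index Terms*—active learning, indirect queries, regression, additive combinatorics**

## I. Introduction

An annotator who cannot score an item reliably may still answer relative questions about it. Is patient $x$ sicker than patient $x'$? Is this age gap larger than that one? Are these two goods together worth more than those two? The designer of a learning system must choose among such questions, and would like to know how many direct labels each choice saves.

Xu, Balakrishnan, Singh and Dubrawski [1] analyzed the first kind of question. For linear regression with isotropic log-concave features, they showed that enough accurate comparisons reduce the error from $n$ labels from $d/n$ to order $1/n$. Comparisons reveal the direction of the weight vector, and labels are needed only for its length. For other feature distributions, even a complete ranking may leave many parameters undetermined. Their paper ends by asking for the benefits and limits of a general class of indirect queries.

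We study all queries of the form "is $a_1f(x_1)+\dots+a_qf(x_q)\ge b$?", where $f$ is a bounded linear function and the feature distribution is arbitrary. The value of such a query turns out to be an arithmetic property of its coefficients. If the values of $f$ stay away from solutions of $\sum_l a_lv_l=0$, each value can be moved slightly without changing any answer, so each must be measured with labels. We prove that this is the only obstruction, up to a constant factor. In the model of Section III, we obtain three results.

- For every finite family of linear queries, we give an algorithm that reaches mean squared error (MSE) $\epsilon$ with $O(\min\{d,R(\sqrt\epsilon)\}/\epsilon)$ labels. Here $R$ is the extremal function for solution-free sets of the family. The algorithm asks $O(d\log(1/\epsilon))+\mathrm{poly}(1/\epsilon)$ indirect queries. With more indirect queries, it tolerates independent noise in the answers.
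- We prove a matching lower bound on labels, with no logarithmic gap, valid for any number of indirect queries. In high dimension the number of indirect queries is optimal too. For arbitrary finite families of semialgebraic queries, we rule out the parametric rate.
- We evaluate the formula for standard query types. The answers are given by Sidon sets, $B_h$ sets and progression-free sets. For example, comparing differences instead of values improves the high-dimensional rate from $n^{-2/3}$ to $n^{-4/5}$.

## II. Related work

The closest papers are [1] and its extension [2]. For Hölder functions, [2] combines a ranking with isotonic regression and obtains a label term $n^{-2/3}$, up to logarithms. It also proves a lower bound using monotone perturbations. The exponent $2/3$ in our pairwise example is thus due to [2]. To our knowledge, neither the general characterization nor the rates for the other query types were known. Our results do not contain the $1/n$ bound of [1], which uses log-concavity and allows adversarial comparison errors.

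Kane, Lovett, Moran and Zhang [3] introduced the inference dimension for classification with comparisons; see also [4]. We borrow their symmetry principle: if every large set has a point that can be inferred from the others, then a random sample infers a constant fraction of the distribution. We need a version for noisy real values in which no labeled point is used too often. Comparisons of sums have been studied for optimization in [5].

Measurement theory shows that difference and bisection judgments determine a scale up to affine maps, under richness axioms on the set of items [6]. We assume no such richness. In ordinal embedding, Ellenberg and Jain [7] used progression-free sets to construct configurations that can be perturbed without changing any triplet comparison. Our lower bound uses the same idea. The main new step is the converse, which turns any upper bound on solution-free sets into a learning algorithm.

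The extremal function for a general equation was studied systematically by Ruzsa [8]. Spectral sparsification [9] was applied to active regression by Chen and Price [10].

## III. Problem Statement

Let $P$ be a distribution on $\mathbb R^d$ with finite second moments. Let $f(x)=w^*\cdot x$ satisfy $|f|\le1$ on the support of $P$. The learner knows $P$, which idealizes the arbitrarily large unlabeled pool of [1]. It may adaptively query any points of the support, with repetition.

The **label oracle** returns $f(x)$ plus noise that is drawn afresh at each call, with mean zero and variance at most $1$.

A **query type** is a pair $(a,b)\in\mathbb R^q\times\mathbb R$, with $q\ge2$. On points $x_1,\dots,x_q$, not necessarily distinct, it returns $+1$ if $\sum_la_lf(x_l)\ge b$ and $-1$ otherwise. We fix a finite family $\mathcal Q$ of types, padding shorter ones with zeros. **All implied constants depend only on $\mathcal Q$.**

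The MSE of an estimator is $\mathbb E[((\widehat w-w^*)\cdot X)^2]$, with $X\sim P$. Let $n^*(\mathcal Q,d,\epsilon)$ be the smallest label budget with which some learner, using any number of indirect queries, has MSE at most $\epsilon$ for all $P$, $w^*$ and label noise as above.

Call a type **balanced** if $b=0$, $a\ne0$ and $\sum_la_l=0$. Let $\mathcal Q_0$ be the set of balanced types in $\mathcal Q$. For a finite index set $I$, a type $a\in\mathcal Q_0$ and a tuple $(i_1,\dots,i_q)\in I^q$ define the **form**
$$\varphi=\sum_{l=1}^q a_l\,e_{i_l}\in\mathbb R^I .$$
The coordinates of a form sum to zero. There are constants $\alpha>0$ and $A\ge1$ such that every form has $\|\varphi\|_1\le A$, and each of its nonzero coordinates has absolute value at least $\alpha$.

**Definition.** A vector $v\in[-1,1]^k$ is *$\delta$-free* if $|\varphi\cdot v|\ge\delta$ for every nonzero form $\varphi$ on $\{1,\dots,k\}$. Let $R(\delta)$ be the largest length of a $\delta$-free vector. If $\mathcal Q_0$ is empty, set $R(\delta)=\infty$.

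Suppose the balanced types have integer coefficients. Following [8], call an integer solution of $\sum_la_lz_l=0$ *trivial* if $\sum_la_le_{z_l}=0$. Let $r(N)$ be the largest size of a subset of $\{1,\dots,N\}$ in which every solution, for every $a\in\mathcal Q_0$, is trivial.

**Lemma 1.** *Suppose $\mathcal Q_0\neq\emptyset$ and $0<\delta\le1$.*

1. *$R$ is nonincreasing, and $R(\delta/L)\le L\,R(\delta)$ for every integer $L\ge1$.*
2. *$c\,\delta^{-1/(q-1)}\le R(\delta)\le C/\delta$.*
3. *If the balanced types have integer coefficients, then $R(\delta)=\Theta(r(\lceil1/\delta\rceil))$.*

The proof is in Appendix A.

## IV. Algorithm & Analysis

Algorithm 1 reduces regression to estimating $f$ on $O(d)$ weighted points. Algorithm 2 estimates these values by labeling a few *anchors* and trapping the other points between linear combinations of anchor values.

Consider a point $x$ and anchors $u_1,\dots,u_K$, and give them the indices $0,1,\dots,K$. An **entry** is a balanced type together with a tuple of indices. Its **oriented form** $\varphi$ is its form multiplied by the oracle's answer on the corresponding points. If $\varphi_0\ne0$, then at precision $\delta$ we put
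$$\theta=-\frac{\delta+\sum_{j\ge1}\varphi_jf(u_j)}{\varphi_0}.\tag{1}$$
The answer implies $f(x)\ge\theta$ if $\varphi_0>0$, and $f(x)\le\theta$ if $\varphi_0<0$. Let $\widehat\theta$ be the same expression with each $f(u_j)$ replaced by an estimate $y_j$.

A **bracket** for $x$ is a pair of entries, one giving a lower bound $\theta^-$ and one giving an upper bound $\theta^+$. It *uses* anchor $j$ if $j$ occurs in either tuple. It is **narrow** if $\widehat\theta^+-\widehat\theta^-\le\Gamma\delta$. Throughout,
$$\Gamma=\frac{4+4A\sqrt q}{\alpha},\qquad p=\frac{4^{-(2q-1)}}{2q}.$$

---

**Algorithm 1** Regression with Indirect Queries

**Input:** $P$, precision $\delta\in(0,1)$, number of anchors $K$.

1. Find a set $S$ of at most $4(d+1)$ support points, and a distribution $\mu$ on $S$, with $\mathbb E(g\cdot X)^2\le9\sum_{x}\mu(x)(g\cdot x)^2$ for all $g\in\mathbb R^d$.
2. If $d\le K$, let $\widehat f(x)$ be the mean of $\lceil\delta^{-2}\rceil$ labels for each $x\in S$, and go to step 6.
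3. Draw $J=\lceil\delta^{-2}\rceil$ independent points from $\mu$. Sort the resulting set $S_0$ by the value of $f$.
4. For each $x\in S$, find by binary search the last point $\pi(x)\in S_0$ whose value is at most $f(x)$. If there is none, use the first point of $S_0$.
5. Run Algorithm 2 on $S_0$, weighted by the image of $\mu$ under $\pi$. Let $\widehat f(x)$ be its estimate at $\pi(x)$.
6. Return $\widehat w$ minimizing $\sum_x\mu(x)(w\cdot x-\widehat f(x))^2$.

---

**Algorithm 2** Impute

**Input:** finite set $S$, distribution $\mu$ on $S$, precision $\delta$, number of anchors $K$.

Set $U=S$ and $\delta_t=\delta(1+p)^{t/2}$. For $t=0,1,\dots$, while $\delta_t<1$ and $\mu(U)>0$, run the following stage.

1. Let $\lambda=\mu(\cdot\mid U)$. Draw anchors $u_1,\dots,u_K$ independently from $\lambda$. Let $y_j$ be the mean of $\lceil\delta_t^{-2}\rceil$ labels of $u_j$.
2. For each $x\in U$, list its narrow brackets $B$ at precision $\delta_t$.
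3. Maximize $\sum_{x,B}\lambda(x)z_{x,B}$ over $z\ge0$, subject to
$$\sum_Bz_{x,B}\le1\ \ \text{for all }x,\qquad\sum_x\sum_{B\text{ uses }j}\lambda(x)z_{x,B}\le\frac1K\ \ \text{for all }j.\tag{2}$$
4. Each $x\in U$ selects bracket $B$ with probability $z_{x,B}$, and otherwise selects nothing. If it selects a bracket, set $\widehat f(x)=\widehat\theta^-$ and remove $x$ from $U$.

**Output:** $\widehat f$, set to $0$ on the final $U$ and clipped to $[-1,1]$.

---

**Theorem 1.** *Let $\mathcal Q$ be any finite family of query types, let $\epsilon\le1/2$, and write $R=R(\sqrt\epsilon)$. Run Algorithm 1 with $\delta=c\sqrt\epsilon$, for a small enough constant $c$, and $K=\max\{2R(\delta),4q\}$. Then its MSE is at most $\epsilon$, and it uses*
$$n=O\!\left(\frac{\min\{d,R\}}{\epsilon}\right)$$
*labels. It uses no indirect queries if $R=\infty$, and otherwise uses*
$$m=O\!\left(d\log(1/\epsilon)+R^{q-1}\log^2(1/\epsilon)\right).$$

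**Remarks.** (1) One balanced type is enough to make the label budget independent of $d$, by Lemma 1.

(2) The algorithm does not need the value of $R$. Any larger $K$ gives the same error bound with $O(K/\epsilon)$ labels. When $P$ is given as a finite list, the algorithm consists of sparsification, sorting, least squares and linear programs of size polynomial in $K$ and $1/\epsilon$.

(3) Only steps 1 and 6 of Algorithm 1 use linearity. Steps 3–5 estimate an arbitrary function $f:S\to[-1,1]$ to expected squared error $O(\delta^2)$ in $L_2(\mu)$, with a label budget independent of $|S|$.

*Proof Sketch.* A set of more than $R(\delta)$ values contains an approximate solution of one of the equations. Whichever way the oracle answers on it, the answer gives a nearly tight upper bound on one value and a nearly tight lower bound on another. Applying this to the values that lack one kind of bound shows that, among more than $2R(\delta)$ values, some value has both. By symmetry, $O(R(\delta))$ random anchors then bracket a constant fraction of the distribution.

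The constraint (2) makes the total error depend on the average error of the anchors rather than the largest, which avoids a logarithmic factor. Later stages handle less mass and can use coarser precision, so their costs form a geometric series. The full proof is in Appendix B. □

The label bound also holds for noisy answers. Write $\Delta=\sum_la_lf(x_l)-b$. Suppose that calls are independent, and that each call with $\Delta\ne0$ is answered correctly with probability at least
$$\tfrac12+\beta\min\{1,|\Delta|/\tau\},\tag{3}$$
for known $\beta>0$ and $\tau\ge0$. This covers bounded noise ($\tau=0$) and the Bradley–Terry and Thurstone models. The link function need not be known.

**Theorem 2.** *Suppose $\mathcal Q_0\ne\emptyset$ and $\epsilon\le1/2$. Under (3), MSE at most $\epsilon$ can be reached with $O(\min\{d,R\}/\epsilon)$ labels and*
$$O\!\left(d\,R^{q-1}\beta^{-2}(1+\tau^2/\epsilon)\log(1/\epsilon)\log(d/\epsilon)\right)$$
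*indirect queries, where $R=R(\sqrt\epsilon)$.*

## V. Lower Bounds

The bounds in this section use exact indirect answers and standard Gaussian label noise. They also hold for predictors that are not linear. The proofs are in Appendices D and E.

**Theorem 3.** *For every finite family $\mathcal Q$ there are $c,\epsilon_0>0$ such that, for all $d$ and $\epsilon\le\epsilon_0$, reaching MSE $\epsilon$ in the worst case requires at least $c\min\{d,R(\sqrt\epsilon)\}/\epsilon$ labels, however many indirect queries are asked. Hence*
$$n^*(\mathcal Q,d,\epsilon)=\Theta\!\left(\frac{\min\{d,R(\sqrt\epsilon)\}}{\epsilon}\right).$$

An exact oracle satisfies (3), so the label bound of Theorem 2 is also minimax optimal over the oracles allowed there.

**Theorem 4.** *Every learner that uses at most $n$ labels and $m$ binary queries of any kind has worst-case MSE at least $\frac1{22}\min\{1,d/n\}\,4^{-m/d}$.*

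Suppose $\mathcal Q_0\ne\emptyset$, $\epsilon$ is small and $d\ge\epsilon^{-q}$. By Lemma 1, Algorithm 1 then uses fewer than $d$ labels and $O(d\log(1/\epsilon))$ indirect queries. Theorems 3 and 4 show that both budgets are optimal up to constants.

Nonlinear questions, such as comparisons of ratios, cannot restore the parametric rate either. A *semialgebraic query* asks whether $(f(x_1),\dots,f(x_q))$ lies in a fixed set defined by finitely many polynomial equations and inequalities.

**Theorem 5.** *For every finite family of semialgebraic queries on at most $q$ points, with $q\ge2$, there are $c,\epsilon_0>0$ such that reaching MSE $\epsilon\le\epsilon_0$ in the worst case requires at least*
$$c\,\min\{d,\ \epsilon^{-1/(2q-2)}\}/\epsilon$$
*labels, however many indirect queries are asked.*

## VI. Examples

Let $r_3(N)$ be the largest size of a subset of $\{1,\dots,N\}$ with no nontrivial three-term arithmetic progression.

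**Corollary 1.** *For $\epsilon\le\epsilon_0(\mathcal Q)$, we have $n^*=\Theta(\min\{d,D\}/\epsilon)$, with $D$ as follows.*

| Query | Extremal set | $D$ |
|---|---|---|
| $f(x)\ge b$, finitely many $b$ | none | $\infty$ |
| $f(x)\ge f(x')$ | interval | $\epsilon^{-1/2}$ |
| $f(x)-f(x')\ge b$, finitely many $b$ including $0$ | interval | $\epsilon^{-1/2}$ |
| $2f(x)\ge f(x')+f(x'')$ | progression-free set | $r_3(\lceil\epsilon^{-1/2}\rceil)$ |
| $f(x_1)-f(x_2)\ge f(x_3)-f(x_4)$ | Sidon set | $\epsilon^{-1/4}$ |
| $\sum_{i\le h}f(x_i)\ge\sum_{i\le h}f(x_i')$, $h$ fixed | $B_h$ set | $\epsilon^{-1/(2h)}$ |

*Proof.* Apply Theorem 3 and Lemma 1. The first row has no balanced type, and the next two have $r(N)=N$. The fourth row is the definition of $r_3$.

The last two rows concern $B_h$ sets, whose $h$-element multisets have distinct sums; Sidon sets are the case $h=2$. Counting sums gives $r(N)=O(N^{1/h})$. Bose and Chowla [11] constructed $B_h$ sets of size $\Omega(N^{1/h})$ in $\{1,\dots,N\}$. □

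Thus grading a comparison on a fixed finite scale changes the minimax label complexity by at most a constant factor, whereas comparing two differences changes the exponent. Comparing bundles of $h$ items gives the high-dimensional rate $n^{-2h/(2h+1)}$.

For midpoint queries, Behrend [12] and Kelley and Meka [13] proved, respectively, the two sides of
$$Ne^{-C\sqrt{\log N}}\le r_3(N)\le Ne^{-c(\log N)^{1/12}}$$
for large $N$. For small $\epsilon$ and $d\ge\epsilon^{-1/2}$, it follows that
$$\epsilon^{-3/2}e^{-C'\sqrt{\log(1/\epsilon)}}\ \le\ n^*\ \le\ \epsilon^{-3/2}e^{-c'(\log(1/\epsilon))^{1/12}}.$$
Compared with pairwise comparisons, midpoint queries save more than every power of $\log(1/\epsilon)$, but less than every power of $1/\epsilon$. Determining their label complexity up to constants is equivalent to determining $r_3$ up to constants.

## VII. Discussion and Conclusion

For bounded linear regression over arbitrary feature distributions, the label complexity of a finite family of linear queries is determined, up to constants, by its solution-free sets. The reduction works in both directions, so any improved construction or upper bound for such sets transfers to the learning problem.

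The result has limits. It is a worst case over feature distributions, and particular distributions can be easier, as [1] shows. Our constants grow exponentially with $q$. The algorithm relies on fresh noise in repeated labels, and we have not treated adversarial indirect answers.

Two questions remain. The first is whether the term $R^{q-1}\log^2(1/\epsilon)$ in Theorem 1 can be removed. The second is to find the best family of queries on $q$ points. Writing the high-dimensional label complexity as $\epsilon^{-1-\gamma}$, Theorem 5 and Corollary 1 place the best $\gamma$ between $1/(2q-2)$ and $1/(2\lfloor q/2\rfloor)$.

## References

[1] Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Interactive linear regression with pairwise comparisons. In *Asilomar Conference on Signals, Systems, and Computers*, 2018.

[2] Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *Journal of Machine Learning Research*, 21, 2020. arXiv:1806.03286.

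[3] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[4] M. Hopkins, D. M. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. arXiv:1907.03816, 2019.

[5] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[6] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement, Vol. I*. Academic Press, 1971.

[7] J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

[8] I. Z. Ruzsa. Solving a linear equation in a set of integers I. *Acta Arithmetica*, 65:259–282, 1993.

[9] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[10] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

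[11] R. C. Bose and S. Chowla. Theorems in the additive theory of numbers. *Commentarii Mathematici Helvetici*, 37:141–147, 1962.

[12] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[13] Z. Kelley and R. Meka. Strong bounds for 3-progressions. In *FOCS*, 2023.

[14] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

## APPENDIX

### A. Proof of Lemma 1

Every subvector of a $\delta$-free vector is $\delta$-free. Also $R(\delta)\ge1$, since every form on a single index is zero.

*Part 1.* Monotonicity is immediate. Let $v$ be $(\delta/L)$-free of length $k$. Some subinterval of $[-1,1]$ of length $2/L$ contains at least $k/L$ of its coordinates. Map this interval affinely onto $[-1,1]$. Since forms have zero coordinate sum, the resulting subvector is $\delta$-free.

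*Part 2.* Choose $a\in\mathcal Q_0$ and a position $l$ with $a_l>0$. Placing $i$ at position $l$ and $j$ everywhere else gives the form
$$a_l(e_i-e_j).\tag{4}$$
The coordinates of a $\delta$-free vector are therefore $(\delta/A)$-separated, so $R(\delta)\le1+2A/\delta$.

The lower bound is the usual greedy argument. Let $v$ be $\delta$-free of maximal length $k$. For each $t\in[-1,1]$, some nonzero form $\varphi$ on $\{1,\dots,k+1\}$ has $|\varphi\cdot(v,t)|<\delta$. If $\varphi_{k+1}=0$, then replacing the index $k+1$ by $1$ in its tuple gives the same form, contradicting the freeness of $v$. So $|\varphi_{k+1}|\ge\alpha$, and $\varphi$ confines $t$ to an interval of length at most $2\delta/\alpha$. There are at most $|\mathcal Q_0|\,q(k+1)^{q-1}$ such forms, and their intervals cover $[-1,1]$. Hence $(k+1)^{q-1}\ge\alpha/(|\mathcal Q_0|q\delta)$.

*Part 3.* Let $N=\lceil1/\delta\rceil\le2/\delta$. Dividing a solution-free subset of $\{1,\dots,N\}$ by $N$ gives a $(1/N)$-free vector. Hence $r(N)\le R(\delta/2)\le2R(\delta)$.

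Conversely, let $v$ be $\delta$-free and put $z_i=\lfloor Av_i/\delta\rfloor$. For every nonzero form,
$$|\varphi\cdot z-(A/\delta)\,\varphi\cdot v|<\|\varphi\|_1\le A\le(A/\delta)|\varphi\cdot v|,$$
so $\varphi\cdot z\ne0$. By (4) the $z_i$ are distinct, and so they form a solution-free set. They lie in $O(1)$ intervals of $N$ consecutive integers. By translation invariance, each interval contains at most $r(N)$ of them. □

### B. Proof of Theorem 1

We analyze Algorithm 2 for an arbitrary function $f:S\to[-1,1]$, assuming $\mathcal Q_0\ne\emptyset$. A *table* assigns an answer $\sigma\in\{\pm1\}$ to every balanced type and every tuple in $S^q$. It is *$\delta$-accurate* if always
$$\sigma\sum_la_lf(x_l)\ge-\delta.$$
The exact oracle gives a $0$-accurate table. The bounds (1) are valid for any $\delta$-accurate table, and we fix one.

Take a list of points of $S$, with repetitions allowed. Let $I$ be its index set and $v$ its vector of values. Call an entry *tight* if its oriented form satisfies $\varphi\ne0$ and $|\varphi\cdot v|<\delta$. Call $i\in I$ *pinned in $I$* if there are two tight entries with tuples in $I$, one with $\varphi_i>0$ and one with $\varphi_i<0$.

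**Lemma 2.** *If $|I|>2R(\delta)$, then some index is pinned in $I$.*

*Proof.* Let $I_+$ be the set of indices at which no tight entry has a positive coordinate. Define $I_-$ in the same way with negative coordinates. If no index is pinned, then $I=I_+\cup I_-$, so one of these sets has more than $R(\delta)$ elements.

The values on that set are not $\delta$-free, so some tight entry has its whole tuple in the set. Its oriented form is nonzero and has zero sum. It therefore has both a positive and a negative coordinate in the set, which contradicts the definition of the set. □

**Lemma 3.** *Consider one stage of Algorithm 2 at precision $\delta<1$, with a $\delta$-accurate table and $K\ge\max\{2R(\delta),4q\}$. The set $V$ of points removed in the stage satisfies*
$$\mathbb E\,\lambda(V)\ge p,\qquad\mathbb E\sum_{x\in V}\lambda(x)(\widehat f(x)-f(x))^2\le C\delta^2 .$$

*Proof.* We may discard points with $\lambda(x)=0$. Put $\xi_j=y_j-f(u_j)$. Given the anchors, $\xi_j$ has second moment at most $\delta^2$. By (1), both bounds of a bracket $B$ satisfy
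$$|\widehat\theta^\pm-\theta^\pm|\le\frac A\alpha\max_{j\text{ used by }B}|\xi_j|.\tag{5}$$

*Error.* Suppose $x$ selects the narrow bracket $B$. Since $\theta^-\le f(x)\le\theta^+$, inequality (5) gives
$$(\widehat f(x)-f(x))^2\le2\Gamma^2\delta^2+2(A/\alpha)^2\sum_{j\text{ used by }B}\xi_j^2 .$$
Multiply by $\lambda(x)z_{x,B}$ and sum over $x$ and $B$. By (2), the result is at most
$$2\Gamma^2\delta^2+2(A/\alpha)^2\,\frac1K\sum_{j=1}^K\xi_j^2 .$$
This holds for every feasible $z$, however it depends on the labels. Taking expectations gives the second claim.

*Coverage.* Given the anchors and labels, the expectation of $\lambda(V)$ is the optimum of the linear program. It suffices to construct a feasible solution whose expected value is at least $p$.

Draw $2K$ independent points from $\lambda$. While more than $2R(\delta)$ indices remain, use Lemma 2 to choose, by a fixed rule, a pinned index and two tight entries that pin it. Remove all indices occurring in those two tuples. Call the removed indices a *group*, and call the pinned index its *head*. The groups are disjoint and have at most $2q-1$ members each. At least $K$ indices are removed, so there are at least $K/(2q)$ groups.

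Now apply an independent uniform permutation to the $2K$ indices. Use the first $K$ points as anchors and label them as in the algorithm. Call the other $K$ points *ghosts*. Let $\mathcal F$ be the $\sigma$-field generated by the ordered anchors and their labels. These have the same law as in the algorithm. The ghosts are independent draws from $\lambda$, independent of $\mathcal F$.

Call a group *useful* if its head is a ghost and all its other members are anchors with $|\xi_j|\le2\sqrt q\,\delta$. Since $K\ge4q$, the permutation places a given group in this way with probability at least $\frac12\,4^{-(2q-2)}$. Given the placement, Chebyshev's inequality and a union bound show that the label condition holds with probability at least $1-(2q-2)/(4q)\ge\frac12$. The expected number of useful groups is therefore at least $pK$.

The two entries of a useful group form a bracket for the point $x$ at its head. Each is tight, so
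$$|f(x)-\theta^\pm|=\frac{|\varphi\cdot v+\delta|}{|\varphi_0|}\le\frac{2\delta}\alpha .$$
With (5), this gives $\widehat\theta^+-\widehat\theta^-\le4\delta/\alpha+4A\sqrt q\,\delta/\alpha=\Gamma\delta$. The bracket is narrow.

Let $N_{x,B}$ be the number of useful groups whose head is at $x$ and whose bracket is $B$. Define
$$z_{x,B}=\frac{\mathbb E[N_{x,B}\mid\mathcal F]}{K\lambda(x)}.$$
Whether $B$ is a narrow bracket for $x$ is determined by $\mathcal F$, so $z$ is supported on narrow brackets.

The sum $\sum_BN_{x,B}$ is at most the number of ghosts at $x$, whose conditional expectation is $K\lambda(x)$. This gives the first constraint in (2). Each anchor belongs to at most one group, so $\sum_x\sum_{B\text{ uses }j}N_{x,B}\le1$. This gives the second constraint. Finally,
$$\mathbb E\sum_{x,B}\lambda(x)z_{x,B}=\frac1K\,\mathbb E\sum_{x,B}N_{x,B}\ge p.\qquad\square$$

**Lemma 4.** *Let $\delta\le1/2$ and $K\ge\max\{2R(\delta),4q\}$. With a $\delta$-accurate table, Algorithm 2 runs for $O(\log(1/\delta))$ stages, uses $O(K/\delta^2)$ labels, and satisfies $\mathbb E\|\widehat f-f\|_{L_2(\mu)}^2\le C\delta^2$.*

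*Proof.* Let $T$ be the first integer with $\delta_T\ge1$, so $T=O(\log(1/\delta))$. The number of labels is at most
$$\sum_{t<T}\frac{2K}{\delta_t^2}\le\frac{2K}{\delta^2}\sum_{t\ge0}(1+p)^{-t}=O(K/\delta^2).$$

Since $\delta_t\ge\delta$, Lemma 3 applies to every stage, conditionally on the past. The set $U_t$ that remains before stage $t$ thus has $\mathbb E\mu(U_t)\le(1-p)^t$. Clipping cannot increase the error, and each point left at the end has error at most $1$. Hence
$$\mathbb E\|\widehat f-f\|_{L_2(\mu)}^2\le C\sum_{t<T}\delta_t^2(1-p)^t+(1-p)^T\le C\delta^2\sum_{t\ge0}(1-p^2)^t+\delta^2 .$$
In the last step we used $(1-p)^T\le(1+p)^{-T}\le\delta^2$. □

*Proof of Theorem 1.* We go through the steps of Algorithm 1.

*Steps 1 and 6.* We use the following case of [9, Theorem 3.1]. If $M=\sum_iz_iz_i^\top$ is a finite sum with $z_i\in\mathbb R^k$, then there are weights $s_i\ge0$, at most $4k$ of them nonzero, such that $M\preceq\sum_is_iz_iz_i^\top\preceq9M$.

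The matrix $\mathbb E[(X,1)(X,1)^\top]$ is a finite convex combination of matrices $(x,1)(x,1)^\top$ with $x$ in the support of $P$. This is because the mean of an integrable random vector lies in the convex hull of its range. Sparsifying the combination gives weights on at most $4(d+1)$ points. The last diagonal entry shows that their total lies in $[1,9]$. Normalizing them gives the distribution $\mu$ of step 1.

Step 6 is an orthogonal projection in $L_2(\mu)$ onto a subspace that contains $f$. Therefore
$$\mathbb E_X((\widehat w-w^*)\cdot X)^2\le9\,\|\widehat f-f\|_{L_2(\mu)}^2.\tag{6}$$

*Step 2.* If $d\le K$, this step gives $\mathbb E\|\widehat f-f\|^2_{L_2(\mu)}\le\delta^2$ with $O(d/\delta^2)$ labels. This includes the case $\mathcal Q_0=\emptyset$. Assume from now on that $d>K$.

*Steps 3 and 4.* By (4), a single balanced query decides whether $f(x)\ge f(x')$. Since $|S_0|\le\min\{|S|,J\}$, sorting and searching take $O(d\log(1/\delta))$ queries.

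To bound the error caused by $\pi$, add one more independent draw from $\mu$ to the $J$ sampled points. For each of these $J+1$ points, consider the distance from its value to that of its image under the rule of step 4, applied to the other $J$ points. In sorted order, this distance is at most the gap to the preceding value, except for the first point, where it is at most $2$. The distances sum to at most $4$, so their squares sum to at most $8$. By exchangeability,
$$\mathbb E\|f\circ\pi-f\|_{L_2(\mu)}^2\le\frac8{J+1}\le8\delta^2 .$$

*Step 5.* Lemma 4, applied conditionally on $S_0$ and $\pi$, gives $\mathbb E\|\widehat f-f\circ\pi\|_{L_2(\mu)}^2\le C\delta^2$ with $O(K/\delta^2)$ labels.

Each stage needs the answers for $O(K^{q-1})$ entries with $\varphi_0\ne0$, at every $x\in U$. For a fixed entry the answer is monotone in $f(x)$. A binary search in the sorted set $S_0$ finds all these answers with $O(\log(1/\delta))$ queries. Over all stages, this takes $O(K^{q-1}\log^2(1/\delta))$ queries.

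Combining these bounds with (6), the MSE is $O(\delta^2)$, which is at most $\epsilon$ when $c$ is small enough. By Lemma 1, $K=\Theta(R(\sqrt\epsilon))$. This gives both budgets. □

### C. Proof of Theorem 2

If $d\le K$, use Algorithm 1 unchanged. Otherwise, replace steps 3–5 by a run of Algorithm 2 directly on $(S,\mu)$. The first time a table value is needed, set it to the majority of
$$\ell=O\big(\beta^{-2}(1+\tau^2/\delta^2)\log(d/\delta)\big)$$
independent calls, and store it.

For the analysis, imagine that all of the at most $|\mathcal Q_0|(4d+4)^q$ table values are generated in advance. When $|\Delta|\le\delta$, either answer is $\delta$-accurate. When $|\Delta|>\delta$, Hoeffding's inequality and (3) bound the probability of a wrong majority by $\exp(-2\ell\beta^2\min\{1,\delta^2/\tau^2\})$. By a union bound, the table is $\delta$-accurate with probability at least $1-\delta^2$.

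Conditionally on any such table, Lemma 4 applies. For any other table, clipping gives $\|\widehat f-f\|^2_{L_2(\mu)}\le4$. By (6), the MSE is $O(\delta^2)$. The algorithm reads $O(dK^{q-1}\log(1/\delta))$ table values, each costing $\ell$ calls. Taking $\delta=c\sqrt\epsilon$ finishes the proof. □

### D. Proofs of Theorems 3 and 4

**Lemma 5.** *Let $k\le d$, let $P$ be uniform on $e_1,\dots,e_k$, and let the label noise be $\mathcal N(0,1)$. Draw the first $k$ coordinates of $w^*$ uniformly from an axis-parallel cube $W\subseteq[-1,1]^k$ of side $s$, and set the others to zero. Every learner with at most $n$ labels and $m$ binary queries has average MSE at least*
$$\frac{s^2}{2\pi e}\exp\!\left(-\frac{ns^2}{4k}\right)4^{-m/k}.$$
*If the answer to every indirect query is constant on $W$, the bound holds with $m=0$, however many queries are asked.*

*Proof.* Fix the learner's internal randomness, and let $H$ be the transcript. Given the past, each coordinate of $w^*$ has variance at most $s^2/4$. A label therefore carries at most $\frac12\log(1+s^2/4)\le s^2/8$ nats of information about $w^*$. A binary answer carries at most $\log2$ nats. By the chain rule,
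$$I(w^*;H)\le ns^2/8+m\log2 .$$
Queries with constant answers can be simulated without the oracle, so they need not be counted.

Let $D$ be the average MSE, which is the mean squared error per coordinate. Since the Gaussian maximizes differential entropy for a given second moment,
$$k\log s-I(w^*;H)=h(w^*\mid H)\le\tfrac k2\log(2\pi eD).$$
Rearranging gives the claim. □

*Proof of Theorem 3.* For each unbalanced type with $(a,b)\ne(0,0)$, the function $t\mapsto t\sum_la_l-b$ has at most one zero. Choose $t_0\in(-1,1)$ that avoids all these zeros. By continuity, there is $\rho\in(0,1)$ such that $[t_0-\rho,t_0+\rho]\subseteq[-1,1]$, and every unbalanced type has a constant answer when all its arguments lie in this interval.

Put $s=7\sqrt\epsilon$ and $\delta=2As/\rho$, with $\epsilon_0$ small enough that $\delta\le1$. Let $k=\min\{d,R(\delta)\}$, and let $v\in[-1,1]^k$ be $\delta$-free. If $\mathcal Q_0$ is empty, take $A=1$ and $v=0$.

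Let $W$ be the cube of side $s$ centered at $t_0\mathbf1+(\rho/2)v$. Since $s\le\rho$, every coordinate of every $w\in W$ lies in $[t_0-\rho,t_0+\rho]$. Unbalanced answers are therefore constant on $W$. For every nonzero form $\varphi$ and every $w\in W$,
$$\left|\varphi\cdot w-\tfrac\rho2\,\varphi\cdot v\right|\le\frac{As}2=\frac{\rho\delta}4<\frac\rho2\,|\varphi\cdot v| .$$
So the sign of $\varphi\cdot w$ is constant on $W$. A zero form always gives the answer $+1$. Hence all answers are constant on $W$.

If $n\le4k/s^2$, Lemma 5 gives average MSE at least $49\epsilon/(2\pi e^2)>\epsilon$. Thus more than $4k/(49\epsilon)$ labels are needed. By Lemma 1, $R(\delta)\ge R(\sqrt\epsilon)/\lceil14A/\rho\rceil$. The matching upper bound is Theorem 1. □

*Proof of Theorem 4.* Apply Lemma 5 with $k=d$, $s^2=\min\{1,d/n\}$ and $W=[0,s]^d$. Then $ns^2/(4k)\le1/4$, and $2\pi e^{5/4}<22$. □

### E. Proof of Theorem 5

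Fix a query and a pattern of coincidences among its arguments, leaving $j\le q$ distinct arguments. Substitute this pattern into the defining polynomials, and discard those that become identically zero. The answer is determined by the signs of the remaining polynomials in $j$ variables. Over all queries and patterns, we obtain finitely many nonzero polynomials.

By [14], for $s\le1$, the $s$-neighborhood of the zero set of a fixed nonzero polynomial meets a fixed bounded set in volume $O(s)$.

Put $s=7\sqrt\epsilon$, and draw $v_1,\dots,v_{2k}$ independently and uniformly from $[-\frac12,\frac12]$. Call a tuple of $j$ distinct indices *bad* if its vector of values lies within $\ell_\infty$ distance $s$ of the zero set of one of our $j$-variable polynomials. The expected number of bad tuples is at most $Ck^qs$. Take
$$k=\min\{d,\lfloor c\,s^{-1/(q-1)}\rfloor\},$$
with $c$ small enough that $Ck^qs\le k$. Take $\epsilon_0$ small enough that $s\le1$ and $c\,s^{-1/(q-1)}\ge1$.

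Some outcome has at most $k$ bad tuples. Deleting one index from each leaves at least $k$ values with no bad tuple. Let $W$ be the cube of side $s$ centered at the vector formed by $k$ of these values. None of our polynomials, evaluated at distinct coordinates, vanishes anywhere on $W$. Since $W$ is connected, all answers are constant on it.

As in the proof of Theorem 3, Lemma 5 shows that more than $4k/(49\epsilon)$ labels are needed. This is the stated bound. □
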